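\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}_n}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bg}{\boldsymbol{g}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Separation of random points by linear discriminants: Elementary proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An error of an Artificial Intelligence (AI) system can be repaired without retraining if a hyperplane cuts the offending input off from the inputs that are handled correctly. Gorban, Golubkov, Grechuk, Mirkes and Tyukin proved that such hyperplanes typically exist in high dimension. Their two principal theorems give linear separability under the `SMeared Absolute Continuity' (SmAC) condition and Fisher separability for log-concave distributions. The original proofs import an asymptotic bound on volumes of polytopes, a thin-shell inequality and a small-ball inequality.

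We prove both theorems at full strength without these results. The SmAC theorem follows from one application of the Brunn--Minkowski inequality, with better constants. The log-concave theorem follows from one application of Pr\'ekopa's theorem on marginals, with explicit constants.
\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Correctors and separation of random points}

A corrector is a small device attached to an AI system. It recognises the situations in which the system has failed and overrides the answer there. The cheapest recogniser is a single linear inequality. One therefore asks how large a random set in $\R^n$ can be if each of its points is to be cut off from the others by a hyperplane. Answers to this question are called \emph{stochastic separation theorems}.

Gorban, Golubkov, Grechuk, Mirkes and Tyukin \cite{GGGMT} gave two answers of wide scope:
\begin{itemize}
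\item Exponentially many points are linearly separable with high probability if they tend to stay in a ball and to avoid any given convex set of small volume. This is the general, or SmAC, theorem \cite[Theorem~2]{GGGMT}.
\item For isotropic log-concave $\psi_\alpha$ distributions, Fisher's explicit discriminant separates samples of size $\exp(cn^{\alpha/2})$ with high probability \cite[Theorem~5]{GGGMT}.
\end{itemize}
Either can be regarded as the main theorem of \cite{GGGMT}, so we prove both.

\subsection{Where the difficulty lies}

The proofs in \cite{GGGMT} are brief because the geometry is quoted. The first relies on the B\'ar\'any--F\"uredi bound for the volume of a polytope with few vertices \cite{BF}. The second relies on the thin-shell inequality of Gu\'edon and Milman \cite{GM} and the small-ball inequality of Paouris \cite{Paouris}.

We replace these three results by two inequalities and prove them directly. The first says that a polytope with $m$ vertices in the unit ball fills at most the fraction $(m^{2/n}-1)^{n/2}$ of the ball. The second says that a log-concave random vector $\bx$ satisfies
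\[
\Prob(\|\bx\|\le r)\;\Prob(\|\bx\|\ge 13r)^3\le 8\,\tau^{1/3}
\]
whenever every half-space at distance $r$ from the origin has probability at most $\tau$.

\subsection{Plan of the paper}

Sec.~\ref{sec:prelim} fixes the terminology and states the two textbook facts that we use. Sec.~\ref{sec:smac} contains the volume bound (Proposition~\ref{prop:vol}) and the SmAC theorem (Theorem~\ref{th:smac}). Sec.~\ref{sec:lc} contains the small-ball bound (Proposition~\ref{prop:small}) and the log-concave theorem (Theorem~\ref{th:lc}). These two sections are independent of each other.

\subsection{Historical background}

Elekes \cite{Elekes} covered the convex hull of $m$ points of the unit ball by $m$ balls of radius $1/2$. The resulting bound $m2^{-n}$ on the relative volume is too weak for the SmAC theorem, where the admissible relative volume $A^n$ may have an arbitrarily small base. Bounds of the right order are due to B\'ar\'any and F\"uredi \cite{BF}, Carl and Pajor \cite{CP}, and Gluskin \cite{Gluskin}.

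We know of two short earlier routes to a bound that suffices here. Maurey's empirical method \cite{Pisier} approximates each point of the hull by an average of $k$ sampled vertices, counts the averages and tunes the integer $k$; see \cite[Appetizer]{Vershynin} and, for a recent use, \cite[Sec.~2]{Barak}. The other route bounds the volume by the mean width, using Urysohn's inequality, and then estimates the mean width of a polytope; see \cite[Sec.~2.1]{AS}. We keep one ball per vertex, as Elekes did, but cover a \emph{neighbourhood} of the hull. The variance identity that gives this covering is classical: it drives Maurey's method, and Cassels \cite{Cassels} used it to measure non-convexity. We have not found its combination with the Brunn--Minkowski inequality, or the resulting closed formula, in the literature.

Paouris obtained his small-ball inequality \cite{Paouris} through $L_q$-centroid bodies and the reverse Santal\'o inequality. Klartag and Milman \cite{KM} gave another derivation by extending the method of \cite{GM}. Much stronger estimates are now known. Bizeul \cite{Bizeul} uses stochastic localisation together with Paouris' result, and Brazitikos and Milman \cite{BM} use the sharp thin-shell inequality. Quoting one of them shortens the proof of the separation theorem but makes it depend on deeper results. The short proof of Adamczak et al.\ \cite{ALLOPT} concerns Paouris' other inequality, for the upper tail of the norm.

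Our small-ball argument owes two ideas to this literature. Paouris \cite{Paouris} related small balls to the densities of random marginals at the origin. Mendelson, Milman and Paouris \cite{MMP} developed the principle that a crude volume estimate improves after a random reduction of dimension; their volume estimates build on an argument of Hartzoulaki. The crude estimate that we use, inequality \eqref{eq:root} below, is a standard property of log-concave functions. What we add is a comparison with an independent copy of the vector, after which the average over projections is an exact Gaussian integral.

Later work on separation has pursued other aims. Grechuk, Gorban and Tyukin \cite{GGT} found optimal bounds for particular classes of distributions. They also showed that the exponent $\sqrt n$ cannot be raised to a higher power of $n$ for Fisher separability of general isotropic log-concave samples. Grechuk, Gorban, Mirkes and Tyukin \cite{OneShot} recently separated exponentially many log-concave points by other hyperplanes, using the solution of the slicing problem.

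\section{Linear and Fisher separability: preliminaries}\label{sec:prelim}

We write $(\bx,\by)$ and $\|\bx\|$ for the Euclidean inner product and norm. The closed unit ball of $\R^n$ is $\Ball$, its boundary is $\mathbb{S}^{n-1}$, and $V_n$ denotes volume.

\begin{definition}
Points $\bx_1,\dots,\bx_M\in\R^n$ are \emph{linearly separable} if for each $i$ some linear functional $l$ satisfies $l(\bx_i)>l(\bx_j)$ for all $j\ne i$. They are \emph{Fisher-separable} if
\begin{equation}\label{eq:fisher}
(\bx_i,\bx_i)>(\bx_i,\bx_j)\qquad\text{for all } i\neq j.
\end{equation}
\end{definition}

Linear separability means exactly that no point lies in the convex hull of the others. In \cite{GGGMT}, Fisher separability is defined by $(\bx_i,\bx_j)\le\beta(\bx_i,\bx_i)$ for some threshold $\beta\in[0,1)$. The finitely many strict inequalities \eqref{eq:fisher} provide such a threshold.

We use the following two classical facts; see \cite{Gardner} for both.
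\begin{itemize}
\item \emph{The Brunn--Minkowski inequality.} For non-empty compact convex sets $K,L\subset\R^n$,
\[
V_n(K+L)^{1/n}\ge V_n(K)^{1/n}+V_n(L)^{1/n}.
\]
\item \emph{Pr\'ekopa's theorem} \cite{Prekopa}. If $F:\R^k\times\R^n\to[0,\infty)$ is integrable and log-concave, then $\bz\mapsto\int F(\bz,\by)\,d\by$ is log-concave.
\end{itemize}
Here a non-negative function is \emph{log-concave} if its logarithm, with values in $[-\infty,\infty)$, is concave.

\section{Separation theorem for SmAC distributions}\label{sec:smac}

Suppose that a joint distribution of $\bx_1,\dots,\bx_M\in\R^n$ is given for each $M$ and $n$. The points may be dependent and may have different distributions.

\begin{definition}[\cite{GGGMT}]
These distributions have the \emph{SmAC property} with constants $A>0$, $B\in(0,1)$ and $C>0$ if
\begin{equation}\label{eq:smac}
\Prob(\bx_i\in\Ball\setminus S\mid \bx_j=\by_j\text{ for all }j\ne i)\ge 1-CB^n
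\end{equation}
for all $M$, $n$ and $i$, all points $\by_j\in\R^n$, and all convex $S\subset\R^n$ with $V_n(S)\le A^nV_n(\Ball)$.
\end{definition}

We want to take for $S$ the convex hull of the other points, so we need its volume.

\begin{proposition}\label{prop:vol}
Let $K$ be the convex hull of $\by_1,\dots,\by_m\in\Ball$, and define $v\geq0$ by $V_n(K)=v^nV_n(\Ball)$. Then
\[
(1+v^2)^{n/2}\le m.
\]
\end{proposition}

\begin{proof}
Assume $v>0$. For a convex combination $\bx=\sum_j\lambda_j\by_j$ and any $\bz\in\R^n$,
\[
\sum_j\lambda_j\|\bz-\by_j\|^2=\|\bz-\bx\|^2+\sum_j\lambda_j\|\by_j\|^2-\|\bx\|^2\le\|\bz-\bx\|^2+1.
\]
Hence, for $t>0$, the $m$ balls of radius $\sqrt{t^2+1}$ centred at the $\by_j$ cover $K+t\Ball$. By the Brunn--Minkowski inequality,
\[
(v+t)^n\le \frac{V_n(K+t\Ball)}{V_n(\Ball)}\le m\,(t^2+1)^{n/2}.
\]
Put $t=1/v$ and multiply by $v^n$ to get $(1+v^2)^n\le m(1+v^2)^{n/2}$.
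\end{proof}

\begin{theorem}\label{th:smac}
Let $\bx_1,\dots,\bx_M$ have the SmAC property. If $M\le(1+A^2)^{n/2}$, then the points are linearly separable with probability at least $1-MCB^n$. In particular, for $\delta>0$ this probability is greater than $1-\delta$ whenever
\begin{equation}\label{eq:ab}
M\le ab^n,\qquad a=\min\Bigl\{1,\frac{\delta}{2C}\Bigr\},\qquad b=\min\Bigl\{\frac1B,\sqrt{1+A^2}\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $S_i$ be the convex hull of those $\bx_j$, $j\ne i$, that lie in $\Ball$. By Proposition~\ref{prop:vol}, $V_n(S_i)\le A^nV_n(\Ball)$. The set $S_i$ is determined by the points other than $\bx_i$, so \eqref{eq:smac} gives $\Prob(\bx_i\notin\Ball\setminus S_i)\le CB^n$. Thus, with probability at least $1-MCB^n$, we have $\bx_i\in\Ball\setminus S_i$ for every $i$. In that case all the points lie in $\Ball$, and so each lies outside the convex hull of all the others. Under \eqref{eq:ab}, $MCB^n\le\delta/2$.
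\end{proof}

\begin{remark}
Theorem~2 of \cite{GGGMT} has the constants
\[
a_0=\min\{1,\ \delta/(2C),\ b_0^{-N(b_0)}\},\qquad b_0=\min\{1.05,\ 1/B,\ e^{A^2/9}\},
\]
where $N(b_0)$ is an unspecified dimension beyond which the asymptotic volume bound holds. Clearly $a\ge a_0$. Also $b\ge b_0$: for $A\le1$ we have $\ln(1+A^2)\ge A^2/2$, so $\sqrt{1+A^2}\ge e^{A^2/4}$, and for $A>1$ we have $\sqrt{1+A^2}>1.05$. Theorem~\ref{th:smac} therefore contains the original statement, constants included.
\end{remark}

\begin{example}
In the perturbed data model \cite[Example~2]{GGGMT}, the points are independent, and each is uniform in its own ball of radius $\epsilon$ inside $\Ball$. Then \eqref{eq:smac} holds with $C=1$, any $B\in(0,1)$ and $A=B\epsilon$. Choosing $B$ so that $1/B=\sqrt{1+A^2}$ gives $b^2(b^2-1)=\epsilon^2$. For $\epsilon=1/2$ this yields $b>1.098$, whereas $b_0\le e^{1/36}<1.029$.
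\end{example}

\section{Fisher separability of log-concave samples}\label{sec:lc}

\subsection{Half-spaces and small balls}

Let $\bx$ and $\by$ be independent. If $(\bx,\by)\ge(\bx,\bx)$, then either $\|\bx\|\le r$ or $\by$ falls into a half-space at distance $r$ from the origin. Half-spaces are controlled by one-dimensional moments, so the work is to bound $\Prob(\|\bx\|\le r)$.

The idea is that a log-concave density in $\R^k$ is, at a typical point, smaller than at the origin by a factor at most exponential in $k$. After projection to $\R^k$, mass near the origin therefore forces mass near typical points. Those points lie in distant half-spaces, which carry little mass. Neither symmetry nor isotropy is needed.

\begin{proposition}\label{prop:small}
Let $\bx\in\R^n$ have a log-concave density $\rho$. Let $r,\tau>0$ be such that $\Prob((\bx,\theta)\ge r)\le\tau$ for all $\theta\in\mathbb{S}^{n-1}$, and put $p=\Prob(\|\bx\|\ge13r)$. Then
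\[
p^3\,\Prob(\|\bx\|\le r)\le 8\,\tau^{1/3}.
\]
\end{proposition}

\begin{proof}
We may assume $\tau\le1$. Choose the integer $k\ge1$ with $8^{-k}<\tau\le8^{1-k}$. Let $\bx,\by,\bg$ be independent, where $\by$ has density $\rho$ and $\bg\in\R^k$ has density $e^{-\pi\|\bz\|^2}$. Let $\chi$ be the indicator of the event $\|\bx\|\ge13r$.

Fix any $k\times n$ matrix $G$. The vector $\bw=G\bx+\bg$ has the positive density
\[
\varphi(\bz)=\int_{\R^n} e^{-\pi\|\bz-G\bu\|^2}\rho(\bu)\,d\bu=\E\, e^{-\pi\|\bz-G\by\|^2},
\]
which is log-concave by Pr\'ekopa's theorem. Integrating $\sqrt{\varphi(0)\varphi(\bz)}\le\varphi(\bz/2)$ over $\R^k$ gives
\begin{equation}\label{eq:root}
\E\bigl[\varphi(\bw)^{-1/2}\bigr]=\int_{\R^k}\sqrt{\varphi(\bz)}\,d\bz\le\frac{2^k}{\sqrt{\varphi(0)}}.
\end{equation}
Write $\chi=(\chi\varphi(\bw))^{1/3}\,\varphi(\bw)^{-1/3}$. By H\"older's inequality and \eqref{eq:root},
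\[
p^3\le\E[\chi\varphi(\bw)]\,\Bigl(\E\bigl[\varphi(\bw)^{-1/2}\bigr]\Bigr)^2\le\frac{4^k}{\varphi(0)}\,\E[\chi\varphi(\bw)].
\]
Insert the formula for $\varphi$ and integrate out $\bg$, using $\E\,e^{-\pi\|\bz+\bg\|^2}=2^{-k/2}e^{-\pi\|\bz\|^2/2}$. This gives
\begin{equation}\label{eq:fixedG}
p^3\,\E\,e^{-\pi\|G\by\|^2}\le 4^k\,2^{-k/2}\,\E\Bigl[\chi\,e^{-\pi\|G(\bx-\by)\|^2/2}\Bigr].
\end{equation}

Now average \eqref{eq:fixedG} over matrices $G$ with independent centred normal entries of variance $1/(2\pi r^2)$. For fixed $\bu\in\R^n$, the $k$ coordinates of $G\bu$ are independent centred normal variables of variance $\|\bu\|^2/(2\pi r^2)$. So the average of $e^{-\pi\|G\bu\|^2}$ is $(1+\|\bu\|^2/r^2)^{-k/2}$, and
\begin{equation}\label{eq:averaged}
p^3\,\E\biggl[\Bigl(1+\frac{\|\by\|^2}{r^2}\Bigr)^{-k/2}\biggr]\le 4^k\,2^{-k/2}\,\E\biggl[\chi\Bigl(1+\frac{\|\bx-\by\|^2}{2r^2}\Bigr)^{-k/2}\biggr].
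\end{equation}

The expectation on the left of \eqref{eq:averaged} is at least $2^{-k/2}\,\Prob(\|\bx\|\le r)$. On the right, condition on $\bx$ with $\|\bx\|\ge13r$. Except with probability at most $\tau$,
\[
\|\bx-\by\|\ge\|\bx\|-\bigl(\by,\bx/\|\bx\|\bigr)\ge12r.
\]
Hence the expectation on the right is at most $\tau+73^{-k/2}\le\tau+8^{-k}\le2\tau$. Since $4^k\le(8/\tau)^{2/3}$, we conclude that
\[
p^3\,\Prob(\|\bx\|\le r)\le 2\cdot4^k\tau\le8\,\tau^{1/3}.\qedhere
\]
\end{proof}

\subsection{Separation for $\psi_\alpha$ distributions}

A random vector $\bx\in\R^n$ is \emph{isotropic} if it has mean zero and identity covariance matrix. Let $\alpha\in[1,2]$. An isotropic vector is \emph{$\psi_\alpha$ with constant $B_\alpha$} if
\begin{equation}\label{eq:psi}
\bigl(\E|(\bx,\theta)|^q\bigr)^{1/q}\le B_\alpha\,q^{1/\alpha}\qquad\text{for all }\theta\in\mathbb{S}^{n-1}\text{ and }q\ge\alpha.
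\end{equation}
The next statement is Theorem~5 of \cite{GGGMT}, with explicit values for its constants.

\begin{theorem}\label{th:lc}
Let $\bx_1,\dots,\bx_M$ be independent points from an isotropic log-concave density in $\R^n$ that is $\psi_\alpha$ with constant $B_\alpha$. Put
\[
a=288\,(4B_\alpha)^{12},\qquad b=\tfrac13\,(26eB_\alpha)^{-\alpha}.
\]
Then, for $i\ne j$,
\begin{equation}\label{eq:pair}
\Prob\bigl((\bx_i,\bx_j)\ge(\bx_i,\bx_i)\bigr)\le\frac a2\exp\bigl(-bn^{\alpha/2}\bigr).
\end{equation}
Consequently, for $\delta>0$ the points are Fisher-separable with probability greater than $1-\delta$ whenever
\begin{equation}\label{eq:M}
M\le\sqrt{\frac{2\delta}{a}}\,\exp\Bigl(\frac b2\,n^{\alpha/2}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Write $\bx=\bx_i$ and $\by=\bx_j$. Set $r=\sqrt n/26$, $q=(r/(eB_\alpha))^\alpha=3bn^{\alpha/2}$ and $\tau=\min\{1,e^{2-q}\}$. Then
\[
\Prob((\by,\theta)\ge r)\le\tau\qquad\text{for all }\theta\in\mathbb{S}^{n-1}.
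\]
This is trivial for $q\le2$. For $q>2$, Markov's inequality and \eqref{eq:psi} bound the probability by $(B_\alpha q^{1/\alpha}/r)^q=e^{-q}$.

Next, $\E\|\bx\|^2=n$. Applying \eqref{eq:psi} to the fourth moments of the coordinates gives $\E\|\bx\|^4\le n\sum_{l}\E x_l^4\le(4B_\alpha)^4n^2$. Let $\chi$ be the indicator of $\|\bx\|\ge13r=\sqrt n/2$, and let $p=\E\chi$. By the Cauchy--Schwarz inequality,
\[
\tfrac34\,n\le\E\bigl[\chi\|\bx\|^2\bigr]\le(4B_\alpha)^2\,n\sqrt p,\qquad\text{so}\qquad 1/p\le2\,(4B_\alpha)^4.
\]

If $(\bx,\by)\ge(\bx,\bx)$, then $\|\bx\|\le r$ or $(\by,\bx/\|\bx\|)\ge r$. By Proposition~\ref{prop:small} and independence,
\[
\Prob\bigl((\bx,\by)\ge(\bx,\bx)\bigr)\le8p^{-3}\tau^{1/3}+\tau\le9p^{-3}\tau^{1/3}\le72\,(4B_\alpha)^{12}\,e^{2/3}\exp\bigl(-bn^{\alpha/2}\bigr).
\]
As $e^{2/3}<2$, this proves \eqref{eq:pair}. There are fewer than $M^2$ ordered pairs $i\neq j$, so under \eqref{eq:M} the probability that \eqref{eq:fisher} fails is less than $\delta$.
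\end{proof}

\begin{remark}
The threshold $\beta\in(0,1]$ can be prescribed in advance. Take $q=(\beta r/(eB_\alpha))^\alpha$ in the proof. Then $\tau$ bounds $\Prob((\by,\theta)\ge\beta r)$, and hence also $\Prob((\by,\theta)\ge r)$. The same lines give
\[
\Prob\bigl((\bx_i,\bx_j)\ge\beta(\bx_i,\bx_i)\bigr)\le\frac a2\exp\bigl(-b\beta^\alpha n^{\alpha/2}\bigr).
\]
\end{remark}

\section{Summary}

\begin{itemize}
\item The SmAC theorem needs one identity, the Brunn--Minkowski inequality and a union bound. The cap $1.05$ on the base of the exponential and the unspecified dimension $N(b_0)$ both disappear.
\item Maurey's method is the closest competitor for the volume bound, and it does not use the Brunn--Minkowski inequality. In exchange for that inequality, Proposition~\ref{prop:vol} has no sampling, no counting of averages and no integer parameter. Compared with the route through Urysohn's inequality, itself usually derived from Brunn--Minkowski, it needs no estimate of mean width.
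\item The log-concave theorem needs Pr\'ekopa's theorem, the inequalities of H\"older and Markov, and two Gaussian integrals. Thin-shell concentration plays no part, and the required small-ball bound is proved in full.
\end{itemize}

\section{Conclusion and outlook}

Both principal theorems of \cite{GGGMT} can be proved within a first course on convexity and probability. The constants in Theorem~\ref{th:lc} were chosen to keep the proof short and are far too crude for numerical use; for particular distributions the bounds of \cite{GGT} should be preferred. Proposition~\ref{prop:small} treats a single radius, which is all that separation requires. It does not recover the full small-ball estimates of \cite{Paouris,Bizeul,BM}.

Log-concavity enters the proof of Theorem~\ref{th:lc} only through \eqref{eq:root}. It would be useful to know which other models of data satisfy an inequality of this kind, since the same argument would apply to them.

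\begin{thebibliography}{99}

\bibitem{ALLOPT} R. Adamczak, R. Lata{\l}a, A.E. Litvak, K. Oleszkiewicz, A. Pajor, N. Tomczak-Jaegermann, A short proof of Paouris' inequality, Canad. Math. Bull. 57 (2014) 3--8. arXiv:1205.2515.

\bibitem{AS} G. Aubrun, S.J. Szarek, Tensor products of convex sets and the volume of separable states on $N$ qudits, Phys. Rev. A 73 (2006) 022109. arXiv:quant-ph/0503221.

\bibitem{Barak} T. Barak, An entropy bound for mean dimension of open covers, arXiv:2610.08625 (2026).

\bibitem{BF} I. B\'ar\'any, Z. F\"uredi, Approximation of the sphere by polytopes having few vertices, Proc. Amer. Math. Soc. 102 (1988) 651--659.

\bibitem{Bizeul} P. Bizeul, The slicing conjecture via small ball estimates, arXiv:2501.06854 (2025).

\bibitem{BM} S. Brazitikos, E. Milman, Thin-shell implies small-ball deviation via Gaussian tilts, arXiv:2608.20816 (2026).

\bibitem{CP} B. Carl, A. Pajor, Gelfand numbers of operators with values in a Hilbert space, Invent. Math. 94 (1988) 479--504.

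\bibitem{Cassels} J.W.S. Cassels, Measures of the non-convexity of sets and the Shapley--Folkman--Starr theorem, Math. Proc. Cambridge Philos. Soc. 78 (1975) 433--436.

\bibitem{Elekes} G. Elekes, A geometric inequality and the complexity of computing volume, Discrete Comput. Geom. 1 (1986) 289--292.

\bibitem{Gardner} R.J. Gardner, The Brunn--Minkowski inequality, Bull. Amer. Math. Soc. 39 (2002) 355--405.

\bibitem{Gluskin} E.D. Gluskin, Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, Math. USSR-Sb. 64 (1989) 85--96.

\bibitem{GGGMT} A.N. Gorban, A. Golubkov, B. Grechuk, E.M. Mirkes, I.Y. Tyukin, Correction of AI systems by linear discriminants: Probabilistic foundations, Inform. Sci. 466 (2018) 303--322. arXiv:1811.05321.

\bibitem{OneShot} B. Grechuk, A.N. Gorban, E. Mirkes, I.Y. Tyukin, One-shot separation theorems, arXiv:2612.31976 (2026).

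\bibitem{GGT} B. Grechuk, A.N. Gorban, I.Y. Tyukin, General stochastic separation theorems with optimal bounds, Neural Networks 138 (2021) 33--56. arXiv:2010.05241.

\bibitem{GM} O. Gu\'edon, E. Milman, Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures, Geom. Funct. Anal. 21 (2011) 1043--1068.

\bibitem{KM} B. Klartag, E. Milman, Inner regularization of log-concave measures and small-ball estimates, arXiv:1108.4856 (2011).

\bibitem{MMP} S. Mendelson, E. Milman, G. Paouris, Generalized dual Sudakov minoration via dimension reduction -- a program, arXiv:1610.09287 (2016).

\bibitem{Paouris} G. Paouris, Small ball probability estimates for log-concave measures, Trans. Amer. Math. Soc. 364 (2012) 287--308.

\bibitem{Pisier} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, S\'eminaire d'Analyse Fonctionnelle 1980--1981, Exp. 5, \'Ecole Polytechnique, Palaiseau, 1981.

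\bibitem{Prekopa} A. Pr\'ekopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973) 335--343.

\bibitem{Vershynin} R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
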